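# The Exact Noise Margin of Global Velocity Observers for Revolute Robots, with Application to Distributed Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a position measurement error a globally convergent velocity observer can withstand. We consider rigid robots with any number of revolute joints, known dynamics, and angles measured with their turn count. An observer tolerates an error amplitude if its asymptotic error can be bounded in terms of the speed, torque and disturbance. We prove that such an observer exists if and only if the amplitude is below the *trapping radius*, the radius of the smallest ball of joint space that contains a geodesic ray of the inertia metric. Below this threshold we construct an observer of order $2n+1$ whose error is of optimal order in noise and speed. It yields distributed global exponential tracking of a leader with bounded velocity and acceleration over rooted directed graphs. The closed loop is input-to-state stable for all bounded torque disturbances and for sufficiently small measurement errors. The trapping radius is infinite for two-joint serial arms, finite for an open set of planar three-link arms, and arbitrarily small for suitable four-joint arms.

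## I. Introduction

Global output-feedback control of Euler–Lagrange systems is difficult because the dynamics are quadratic in the unmeasured velocities. One line of work removes these terms by a change of coordinates [1], [2]. Yang, Fang, Chen, Jiang and Cao [3] observed that a triangular transformation puts a two-link arm in cascade form, and they used this form for distributed tracking. They left open the partial differential equations needed for more than two links. A second line of work uses dynamic scaling to obtain global observers for general mechanical systems [4], [5] and exponential tracking [6].

These results assume exact positions. Robustness to small perturbations is remarked on in the conference version of [4], without a noise analysis. Geometric observers are local or require curvature conditions [7], [8]. Recent designs for uncertain robots [9]–[11] restrict the initial conditions or are semiglobal. For general nonlinear systems, noise-robust observers are studied in [12], and their link with output-to-state stability goes back to [13]. To our knowledge, it has not been determined which robots have a global observer that withstands a given error amplitude.

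The aim of this paper is to answer this question for revolute robots with known dynamics. The results are as follows.

1. The exact noise margin, over all causal observers, is the trapping radius $r_*$ (Theorem 1).
2. Networks of such robots can track a leader with bounded velocity and acceleration globally and exponentially, over any graph rooted at the leader. The closed loop withstands measurement errors up to a positive level that does not depend on the initial state (Theorem 2).
3. The equations left open in [3] are solved for transformations that, like the one used there, diagonalize the inertia matrix. They have a solution exactly for iterated warped products, and then $r_*=\infty$ (Theorem 3).
4. Some planar three-link arms have $r_*<\infty$, so they admit no such transformation. Four-joint arms with large mass ratios can have arbitrarily small $r_*$ (Theorem 4).

The main difficulty is to reach the threshold. The observer gain must dominate an unknown speed, yet no error of amplitude below $r_*$ may drive it to infinity. Our design combines a saturated reduced-order observer, of the type used in [14] under a known speed bound, with dead-zone gain adaptation, as in [15], [16]. The new step is to measure speed by the escape of geodesics from a ball. This is analogous to the geometric control condition for waves [17].

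Section II defines the trapping radius and the problems. Section III gives the designs, and Section IV proves the main results. Section V treats serial arms, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is its supremum, and $a_+=\max\{a,0\}$. $\Pi_r$ is the projection onto the closed ball of radius $r$ about zero. Positive constants $c,K$ may change from line to line. They depend only on the models, the graph and the design parameters. Differential relations hold almost everywhere.

## II. Bounded Free Motions

### A. Dynamics of Robot Manipulators

Consider

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)=\tau+d,\qquad y=q+\omega. \tag{1}$$

Here $q\in\mathbb R^n$ contains the joint angles, counted with their turns. The torque $\tau$ is measurable and locally bounded. The disturbance $d$ and the measurement error $\omega$ are measurable, with finite $\bar d=\|d\|_\infty$ and $\bar\omega=\|\omega\|_\infty$.

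The maps $M$ and $G$ are smooth and $2\pi$-periodic in each angle, $M$ is positive definite, and $C$ is formed from its Christoffel symbols. After multiplying (1) by a constant, we may assume $I\le M\le k_MI$.

The map $\Gamma(q,v)=M(q)^{-1}C(q,v)v$ is quadratic in $v$. Hence, for some $k_c>0$,

$$\|\Gamma(q,v)-\Gamma(q,v')\|\le k_c(\|v\|+\|v'\|)\|v-v'\|. \tag{2}$$

Write $v=\dot q$. Define the *speed* $S=(v^TMv)^{1/2}\ge\|v\|$ and the *net force* $f=\tau+d-G(q)$. The energy balance gives

$$|\dot S|\le\|f\|. \tag{3}$$

### B. The Trapping Radius

A *free motion* is a nonconstant solution of $\ddot q+\Gamma(q,\dot q)=0$, that is, a geodesic of $M$. Its speed is constant, and its path can be traversed at any speed.

**Definition 1.** The *trapping radius* $r_*$ is the infimum of the radii of closed balls of $\mathbb R^n$ in which some free motion stays for all $t\ge0$. If there is no such ball, $r_*=\infty$.

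**Lemma 1.** *One has $r_*\ge1/k_c$. If $r_*$ is finite, the infimum is attained.*

*Proof.* Suppose that a free motion stays within $R<1/k_c$ of $q_c$. The second derivative of $\frac12\|q-q_c\|^2$ is then at least $(1-k_cR)S^2/k_M>0$, which contradicts boundedness.

For the second claim, take a minimizing sequence of unit-speed motions and translate their initial points into one period cell. Then pass to a subsequence along which the initial states and the centers converge. ∎

### C. Problem Formulation

An *observer* is any causal map from $(y,\tau)$ to a signal $\hat v$. No regularity or finite dimension is required.

**Definition 2.** An observer *tolerates* the amplitude $N>0$ if:

(i) $\hat v-v\to0$ along every solution with bounded $v,\tau$ and $\omega=d=0$;

(ii) for each $B$, the quantity $\limsup_{t\to\infty}\|\hat v-v\|$ is bounded uniformly over the solutions with $\|v\|_\infty,\|\tau\|_\infty,\bar d\le B$ and $\bar\omega\le N$.

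The first problem is to find all amplitudes that can be tolerated. The second is to make $m$ followers of the form (1), possibly different from one another, track a leader $q_0(t)\in\mathbb R^n$ without measuring their velocities.

## III. Output-Feedback Tracking Control

### A. Observer Design

Fix $0<N<R<r_*$. The observer has states $\eta,\xi\in\mathbb R^n$ and a gain $\rho\ge\rho_0$. Put

$$u=\tau-G(y),\quad w=y-\eta,\quad g=(\|w\|-R)_+,\quad \sigma=\Pi_{12\rho}(\hat v),$$

and define

$$\begin{aligned}
\dot\eta&=\rho g\|w\|w,\\
\dot\rho&=g\rho^2-\mu(\rho^2-\rho_0^2)+4\|u\|,\\
\dot\xi&=M(y)^{-1}u-\Gamma(y,\sigma)-k\rho(\hat v-\dot\eta)-k\dot\rho\,w,\\
\hat v&=\xi+k\rho w.
\end{aligned}\tag{4}$$

In the third line, $\dot\eta$ and $\dot\rho$ stand for their right-hand sides. The region $\rho\ge\rho_0$ is invariant. Thus $\eta$ is the center of a ball that moves only when the measurement leaves it, and each departure pushes the gain up.

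Let $x=\eta-q=\omega-w$. If $\bar\omega\le R$, then

$$x^T\dot\eta\le-\rho g\|w\|^2(\|w\|-\bar\omega)\le0,\qquad \tfrac{d}{dt}\|x\|\le\|v\|. \tag{5}$$

The following lemma determines the parameters.

**Lemma 2.** *There is $\epsilon\in(0,\min\{1,N\})$ with the following property. Let $q$ solve (1) on a compact interval $\mathcal I$, with initial speed $V>0$. Let $\eta$ solve the first line of (4) with any measurable $\rho\in[0,2V]$. If*

$$V|\mathcal I|\ge1/\epsilon,\qquad \int_{\mathcal I}\|f\|\le\epsilon V,\qquad \bar\omega\le\epsilon,$$

*then $\int_{\mathcal I}g\ge\epsilon|\mathcal I|$.*

*Proof.* Multiplying time by $V$ replaces $f$ by $f/V^2$ and $\rho$ by $\rho/V$. We may therefore take $V=1$.

Suppose that there are counterexamples with $\epsilon_j\to0$. Cut the $j$th interval into equal pieces of length between $\epsilon_j^{-1/2}$ and $2\epsilon_j^{-1/2}$. On one piece, $\int g_j\le2\epsilon_j^{1/2}$. For large $j$, the first unit of this piece contains an instant with $g_j\le1$. Take this instant as time zero, and translate $q_j,\eta_j$ by a period so that $q_j(0)$ lies in a fixed cell.

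The initial states are now bounded, so we may assume that they converge. By (3), the speeds tend uniformly to one. By Gronwall's inequality, $q_j$ converges locally uniformly on $[0,\infty)$ to a free motion $\gamma$.

By (5), the $w_j$ are uniformly bounded on compact intervals. Since $\int g_j\to0$, it follows that $\eta_j$ converges locally uniformly to a constant $q_c$. Hence $g_j\to(\|\gamma-q_c\|-R)_+$, and this limit has zero integral. Thus $\gamma$ stays in a ball of radius $R<r_*$, a contradiction. ∎

Choose

$$\mu=\epsilon^2/32,\qquad \rho_0\ge1/\mu,\qquad k=24k_c+1. \tag{6}$$

Let $D=\bar d+L_G\bar\omega$, where $L_G$ is a Lipschitz constant of $G$. Then $\|f-u\|\le D$. Lemmas 3–5 hold on the interval of existence of any solution, so they also apply in closed loop. The first shows that the gain overtakes the speed in a fixed time.

**Lemma 3.** *Let $\bar\omega\le\epsilon$. There is $t_*\in[0,1]$, equal to zero if $S(0)\le\rho(0)$, such that*

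$$\rho\le S\le3(S(0)+D)\ \text{ for }t<t_*,\qquad S\le6(\rho+D)\ \text{ for }t\ge t_*. \tag{7}$$

*Proof.* Consider an interval $[t_0,t_1]$ on which $S\ge\max\{\rho,D\}$. Put $J=g\rho^2+\mu\rho_0^2+\|u\|$, so that

$$\dot\rho=(J-\mu\rho^2)+3\|u\|\le4J. \tag{8}$$

Divide the interval into steps. A step that starts with gain $P$ and speed $V$ ends at the first of three events: $\int J$ reaches $\epsilon P/4$, a time $h=1/(\epsilon P)$ elapses, or $t_1$ is reached. During a step, (8) gives in turn

$$\rho\le2P,\qquad \int\mu\rho^2\le\epsilon P/8,\qquad \rho\ge P/2.$$

No step lasts the time $h$. Otherwise $Vh\ge1/\epsilon$, $\rho\le2V$, and

$$\int\|f\|\le\epsilon P/4+V/(\epsilon\rho_0)\le\epsilon V.$$

Lemma 2 would then give $\int g\ge1/P$, and hence $\int J\ge P/4>\epsilon P/4$.

Every step but the last therefore has $\int(J-\mu\rho^2)\ge\epsilon P/8$, and multiplies $\rho$ by at least $1+\epsilon/8$. So the steps are finite in number, and

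$$t_1-t_0\le\frac1{\epsilon\rho_0}\sum_{j\ge0}(1+\epsilon/8)^{-j}\le\frac9{\epsilon^2\rho_0}<1.$$

On the last step, $\int(J-\mu\rho^2)\ge-\rho(t_1)/4$. Integrating (8) gives

$$\rho(t_0)+3\int_{t_0}^{t_1}\|u\|\le2\rho(t_1).$$

By (3) and $\rho(t_1)\le S(t_1)$, we obtain $S(t_1)\le S(t_0)+D+\frac23S(t_1)$. Therefore

$$S(t_1)\le3(S(t_0)+D),\qquad \rho(t_0)\le2\rho(t_1). \tag{9}$$

Let $t_*$ be the first time at which $S\le\max\{\rho,D\}$, or the end of the interval of existence if there is none. Then $t_*\le1$, and (9) with $t_0=0$ gives the first part of (7).

If $S>\max\{\rho,D\}$ at some $t_1>t_*$, let $t_0$ be the last earlier time of equality. Then (9) gives $S(t_1)\le3(\rho(t_0)+2D)\le6(\rho(t_1)+D)$. ∎

The next lemma shows that errors of amplitude $N$ cannot drive the gain to infinity. Define $Q=(1+g)\rho^2+\|u\|$. By (4),

$$|\dot\rho|\le4Q,\qquad \rho^2\le Q\le\dot\rho+2\rho^2. \tag{10}$$

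**Lemma 4.** *Let $\bar\omega\le N$. There is a smooth function $\Psi(\rho,x)$ such that $c\rho\le\Psi\le\rho$ and*

$$\dot\Psi\le-cQ+K(1+\rho\|v\|+\|u\|). \tag{11}$$

*Proof.* Put

$$\Lambda=-(1+\|x\|^2)^{-1/2},\qquad \kappa=\inf_{r\ge R}\frac{r^2(r-N)}{(1+(r+N)^2)^{3/2}}>0.$$

Since $\|x\|\le\|w\|+N$, (5) gives $\dot\Lambda\le-\kappa\rho g+\|v\|$. For $\Psi=\rho e^{2\Lambda/\kappa}$, we get

$$\dot\Psi\le e^{2\Lambda/\kappa}\left(-g\rho^2-\mu\rho^2+\mu\rho_0^2+4\|u\|+2\rho\|v\|/\kappa\right).$$

The claims follow from $-1\le\Lambda\le0$. ∎

Since $\omega$ need not be differentiable, we analyze

$$v^\circ=\hat v-k\rho\omega=\xi-k\rho x,\qquad \tilde v=v^\circ-v.$$

With $\Theta=M(y)^{-1}u-\Gamma(y,\sigma)-\dot v$, differentiation gives

$$\dot{\tilde v}=-k\rho\tilde v+\Theta-k(k\rho^2+\dot\rho)\omega. \tag{12}$$

We also use the following consequence of (10), valid for any constant $A\ge0$:

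$$\dot F\le-\rho F+AQ+\rho b\quad\Longrightarrow\quad \tfrac d{dt}(F-A\rho)\le-\rho\big[(F-A\rho)-(A\rho+b)\big]. \tag{13}$$

**Lemma 5.** *If $\bar\omega\le N$, then*

$$\tfrac d{dt}\|v^\circ\|\le-\rho\|v^\circ\|+KQ+k\rho\|v\|. \tag{14}$$

*If $\bar\omega\le\epsilon$, then for $t<t_*$,*

$$\rho+\|v\|+\|v^\circ\|\le K(\|v(0)\|+\|\hat v(0)\|+D), \tag{15}$$

*and for $t\ge t_*$, with $\Xi=\bar\omega Q+D+D^2$,*

$$\|\Theta\|\le24k_c\rho\|\tilde v\|+K\Xi,\qquad \tfrac d{dt}\|\tilde v\|\le-\rho\|\tilde v\|+K\Xi. \tag{16}$$

*Proof.* Add $\dot v$ to (12), and use (10) and $\|\Gamma(y,\sigma)\|\le144k_c\rho^2$. This gives (14). By (13), $\|v^\circ\|-K\rho$ cannot increase while it exceeds $K\rho+k\|v\|$. Together with (7), this proves (15).

Now let $t\ge t_*$ and $v'=\Pi_{12\rho}(v)$. If $v'\ne v$, then (7) implies $\|v\|\le12D$. In all cases, therefore,

$$\|\Gamma(q,v)-\Gamma(q,v')\|\le144k_cD^2.$$

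The projection is nonexpansive, so (2) gives

$$\|\Gamma(q,\sigma)-\Gamma(q,v')\|\le24k_c\rho(\|\tilde v\|+k\rho\bar\omega).$$

Replacing $y$ by $q$ in $M(y)^{-1}u-\Gamma(y,\sigma)$ changes it by at most $K\bar\omega Q$. Since $\dot v=M(q)^{-1}f-\Gamma(q,v)$, the bound on $\Theta$ follows. The second part of (16) then follows from (6), (10) and (12). ∎

### B. Observer-Based Control Law Design

Let $a_{ij}=1$ if follower $i$ receives data from agent $j\in\{0,\dots,m\}$, and $a_{ij}=0$ otherwise.

**Assumption 1.** The leader is $C^2$, and $\|\dot q_0\|+\|\ddot q_0\|\le\beta$ for a known $\beta>0$. It sends $\zeta_0=q_0+\dot q_0$ to its neighbors.

**Assumption 2.** The graph has a directed spanning tree whose root is the leader.

Each follower estimates $\zeta_0$ with a sliding-mode estimator of a known type [18]:

$$\dot\zeta_i=-\chi_i-\beta\,\mathrm{sign}(\chi_i),\qquad \chi_i=\sum_{j=0}^ma_{ij}(\zeta_i-\zeta_j). \tag{17}$$

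The sign acts componentwise, with $\mathrm{sign}(0)=[-1,1]$. We fix any solution of this differential inclusion. Let $\tilde\zeta$ stack the errors $\tilde\zeta_i=\zeta_i-\zeta_0$.

**Lemma 6.** *Under Assumptions 1 and 2, $\|\tilde\zeta(t)\|\le Ke^{-ct}\|\tilde\zeta(0)\|$.*

*Proof.* Consider one component. We have $\chi=H\tilde\zeta$, where the pinned Laplacian $H$ is a nonsingular M-matrix by Assumption 2. Hence $p^TH=\mathbf 1^T$ for a positive vector $p$.

With $\chi_0=0$, every $j$ satisfies $|\dot\zeta_j|\le|\chi_j|+\beta$. Therefore

$$\tfrac d{dt}|\chi_i|\le\sum_{j=0}^m a_{ij}(|\chi_j|-|\chi_i|).$$

This also holds almost everywhere on $\{\chi_i=0\}$, where the left side vanishes. It follows that $\frac d{dt}\sum_ip_i|\chi_i|\le-\sum_i|\chi_i|$. ∎

Each follower runs (4) and (6) for its own model, with the additional condition $\rho_0\ge2\beta\sqrt{k_M}$. It applies

$$\tau_i=G_i(y_i)+M_i(y_i)\big[\dot\zeta_i-\hat v_i-\rho_i(\hat v_i+y_i-\zeta_i)+\Gamma_i(y_i,\sigma_i)\big], \tag{18}$$

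where $\dot\zeta_i$ is the right-hand side of (17).

## IV. Main Results

**Theorem 1.** *The robot (1) has an observer that tolerates $N$ if and only if $N<r_*$.*

*For $N<r_*$ and $\bar\omega\le N$, the observer (4), (6) is defined for all $t\ge0$ from every initial state with $\rho(0)\ge\rho_0$. If $v$ and $\tau$ are bounded, then*

$$\limsup_{t\to\infty}\|\hat v-v\|\le K\Big[\bar\omega\big(1+\|v\|_\infty+\|\tau\|_\infty^{1/2}\big)+\bar d+\bar d^{\,2}\Big]. \tag{19}$$

*If $\omega=d=0$, then for every locally bounded torque,*

$$\|\hat v(t)-v(t)\|\le Ke^{-\rho_0t}(\|v(0)\|+\|\hat v(0)\|). \tag{20}$$

*Proof.* Let $N\ge r_*$. By Lemma 1, a unit-speed free motion $\gamma$ stays within $N$ of a point $q_c$. Consider the data

$$y(t)=\gamma(Vt),\qquad \tau(t)=G(y(t)).$$

They are produced by $q=y$ with $\omega=d=0$. Property (i) thus forces $\liminf\|\hat v\|\ge V/\sqrt{k_M}$.

The same data are produced by the resting robot $q\equiv q_c$, with $\omega=y-q_c$ and $d=G(q_c)-G(y)$. Here $\bar\omega\le N$, and $\tau,d$ are bounded independently of $V$. Letting $V\to\infty$ contradicts (ii).

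Now let $N<r_*$. On bounded time intervals, (3), (5), (11) and (14) bound $v$, $x$, $\rho$ and $v^\circ$ in turn. So the solution is global. Estimate (20) follows from (15), (16) and $t_*\le1$.

For (19), put $B=1+\|v\|_\infty+\|\tau\|_\infty^{1/2}$. By (11),

$$\dot\Psi\le-c\rho^2+K(\rho B+B^2),$$

so $\limsup\rho\le KB$. There are two cases.

If $\bar\omega\le\epsilon$, then (13) and (16) give $\limsup\|\tilde v\|\le K(\bar\omega B+D+D^2)$.

If $\bar\omega>\epsilon$, then (13) and (14) give $\limsup\|\tilde v\|\le KB\le K\bar\omega B/\epsilon$.

In both cases (19) follows from $\hat v-v=\tilde v+k\rho\omega$. It implies (i) and (ii). ∎

**Remark 1.** Unless $M$ is constant, the product of noise and speed in (19) is unavoidable. By Poincaré recurrence, there is a unit-speed free motion $\gamma$ with $\ddot\gamma(0)\ne0$ whose state is recurrent modulo periods. The data $y=\gamma(Vt)$, $\tau=G(y)$ are also produced by $q=\gamma(Vt+\delta)$, with $\bar\omega\le\delta$ and $\bar d\le L_G\delta$. For small $\delta$, every observer satisfying (i) therefore has asymptotic error at least $V\|\dot\gamma(\delta)-\dot\gamma(0)\|\ge c\delta V$.

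For the network, put $e_i=q_i-q_0$, and let $E$ stack all the vectors $(e_i,\dot e_i,\hat v_i-\dot q_i,\tilde\zeta_i)$. Let $\bar\omega$ and $\bar d$ denote the maxima over the followers.

**Theorem 2.** *Under Assumptions 1 and 2, there are $N_0,\lambda,K>0$ with the following property. If $\bar\omega\le N_0$, every solution of (1), (4), (17), (18) is global, has bounded gains and torques, and satisfies*

$$\|E(t)\|\le Ke^{-\lambda t}\Big(\|E(0)\|+\bar\omega\max_i\rho_i(0)\Big)+K(\bar\omega+\bar d+\bar d^{\,2}). \tag{21}$$

*In particular, the set $\{E=0\}$ is uniformly globally exponentially stable when $\omega=d=0$.*

*Proof.* Fix a follower, omit its index, and take $N_0\le\epsilon$. We work on the maximal interval of existence. Define

$$s=v+q-\zeta_i=\dot e+e-\tilde\zeta_i,\qquad Y=1+\|s\|+\|\tilde v\|+\|e\|+\|\tilde\zeta\|.$$

Then $\|v\|+\|\dot\zeta_i\|+\|y-\zeta_i\|\le KY$. Since $\|\Gamma(y,\sigma)\|\le12k_c\rho\|\hat v\|$, the law (18) gives

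$$\|u\|\le K\rho Y+K\bar\omega\rho^2.$$

For small $N_0$, the last term is absorbed in (11), and

$$\dot\Psi\le-cQ+K\rho Y. \tag{22}$$

*The interval $t<t_*$.* If $t_*>0$, then $S(0)>\rho_0$, so $\|v(0)\|>2\beta$. Hence $\beta\le\|\dot e(0)\|$ and $\|v(0)\|\le2\|\dot e(0)\|$. By (15) and $t_*\le1$,

$$\rho+\|e\|+\|\dot e\|+\|\tilde v\|\le K(\|E(0)\|+D)\qquad(t<t_*). \tag{23}$$

*The interval $t\ge t_*$.* By (18) and the definition of $\Theta$,

$$\dot s=-\rho s-(1+\rho)(\hat v-v)-\rho\omega-\Theta.$$

Thus (16) gives

$$\tfrac d{dt}\|s\|\le-\rho\|s\|+K\rho\|\tilde v\|+K\Xi.$$

Consider

$$W=\|s\|+K_1\|\tilde v\|+K_2\bar\omega\Psi.$$

Choose $K_1\ge1$ large enough to absorb the term in $\rho\|\tilde v\|$. Then choose $K_2$ large enough to absorb the terms in $\bar\omega Q$. Since $Q\ge\rho\Psi$, (16) and (22) yield

$$\dot W\le-c\rho W+K\bar\omega\rho Y+K(D+D^2).$$

Let $Z=\max\{2W,\|e\|\}$ and $b=\bar\omega+\bar d+\bar d^{\,2}+\|\tilde\zeta\|$. Note that $Y\le1+2Z+\|\tilde\zeta\|$. After a further reduction of $N_0$,

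$$\dot Z\le\begin{cases}-\rho(cZ-Kb),& Z=2W,\\ -Z/2+\|\tilde\zeta\|,& Z=\|e\|.\end{cases}$$

Since $\rho\ge1$, we have $\dot Z\le-cZ$ whenever $Z\ge Kb$. By Lemma 6 and comparison, for some $\lambda>0$,

$$Z(t)\le e^{-\lambda(t-t_*)}Z(t_*)+Ke^{-\lambda t}\|\tilde\zeta(0)\|+K(\bar\omega+\bar d+\bar d^{\,2}).$$

If $t_*=0$, then $Z(0)\le K(\|E(0)\|+\bar\omega\rho(0))$. Otherwise (23) and Lemma 6 bound $Z(t_*)$. Finally, $\|\hat v-v\|\le KW$ and $\dot e=s-e+\tilde\zeta_i$. This proves (21) on the interval of existence.

In particular, $Y$ is bounded. Then (22) bounds $\rho$, and hence $u$. By (5), $\eta$ and $\xi=v^\circ+k\rho x$ cannot escape in finite time. So the solution is global. ∎

**Remark 2.** No position-feedback controller can extend such a bound to $\bar\omega=r_*$ for a follower with finite $r_*$. Let the leader rest at the center $q_c$ of the ball in Lemma 1. Consider any causal controller that holds the followers at rest at $q_c$ when $\omega=d=0$. Now let the given follower move along $q=\gamma(Vt)$, with $\omega=q_c-q$ and $d=G(q)-G(q_c)$. The controller receives the same data, so this motion persists for every $V$.

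**Remark 3.** Two restrictions should be kept in mind. First, Theorem 2 and Remark 2 place the closed-loop margin between $N_0$ and the smallest $r_*$ of the followers. Only the observer margin is determined exactly. Second, $\epsilon$ is obtained by compactness, and we give no formula for it.

## V. The Trapping Radius of Serial Arms

### A. Partial Linearization

Call a robot *triangular* if there are a smooth, periodic, invertible, upper triangular matrix $T(q)$ and positive functions $\alpha_j(q)$ such that:

- $M=T^T\mathrm{diag}(\alpha_j)\,T$;
- along free motions, the derivative of the $i$th component of $z=T\dot q$ depends only on $q,z_1,\dots,z_{i-1}$.

The transformation in [3] has these properties, with $\alpha_1=1/M_{11}$ and $\alpha_2=1$.

**Theorem 3.** *A robot is triangular if and only if there are global coordinates $\theta(q)$, with periodic upper triangular Jacobian, in which*

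$$\dot q^TM\dot q=\sum_{j=1}^n\frac{\dot\theta_j^2}{\alpha_j(\theta_{j+1},\dots,\theta_n)}. \tag{24}$$

*Every triangular robot has $r_*=\infty$.*

*Proof.* Given (24), take $z_j=\dot\theta_j/\alpha_j$. The Euler–Lagrange equations are

$$\dot z_i=-\tfrac12\sum_{j<i}\frac{\partial\alpha_j}{\partial\theta_i}z_j^2, \tag{25}$$

so the robot is triangular.

Conversely, let $X_j$ be the columns of $T^{-1}\mathrm{diag}(1/\alpha_j)$, viewed as vector fields. Write $[X_i,X_j]=\sum_lc_{ij}^lX_l$. By upper triangularity, $c_{ij}^l=0$ for $l>\max\{i,j\}$.

We have $z_j=X_j^TM\dot q$, and the free Hamiltonian is $\frac12\sum_j\alpha_jz_j^2$. Hamilton's equations give $\dot q=\sum_j\alpha_jz_jX_j$ and

$$\dot z_i=-\tfrac12\sum_j(X_i\alpha_j)z_j^2-\sum_{j,l}\alpha_jc_{ij}^lz_jz_l.$$

For $j\ge i$ and $l<j$, the coefficient of $z_jz_l$ must vanish:

$$\alpha_jc_{ij}^l+\alpha_lc_{il}^j=0.$$

For $j>i$, the second term is zero, so $c_{ij}^l=0$ for $l<j$. For $j=i$, the first term is zero, so $c_{il}^i=0$ for $l<i$. By antisymmetry, all the brackets vanish. The coefficients of $z_j^2$ then give $X_i\alpha_j=0$ for $i\le j$.

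The fields $X_j$ are bounded, independent and commuting. Their flows therefore define a covering $\mathbb R^n\to\mathbb R^n$, which must be a diffeomorphism. In the resulting coordinates, $X_j=\partial/\partial\theta_j$ and $\dot\theta_j=\alpha_jz_j$. This proves (24).

Finally, along a free motion let $i$ be the first index with $z_i\not\equiv0$. By (25), $z_i$ is a nonzero constant. Since $\alpha_i$ has a positive lower bound, $\theta_i$ is unbounded, and so is $q$. ∎

**Remark 4.** For a two-joint serial arm on a fixed base, $M$ depends only on $q_2$. Then (24) holds with

$$\theta_1=q_1+\int_0^{q_2}\frac{M_{12}}{M_{11}},\qquad \theta_2=\int_0^{q_2}\sqrt{\frac{\det M}{M_{11}}}.$$

For these arms, each finite amplitude is tolerated by some observer. The coordinate $\theta_1$ is a function of position, unlike the path integral in the errata to [3].

### B. Arms with Finite Trapping Radius

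A heavy payload almost pins the tip of a redundant arm. We use the remaining self-motion to produce a closed geodesic. Let $\mathbb T^n$ be the torus of joint angles, $ds_0^2$ the inertia metric of an arm, and $X:\mathbb T^n\to\mathbb R^{n-1}$ its tip position. Let $\varphi$ be a sum of joint angles.

**Lemma 7.** *Let $\mathcal K\subset\mathbb R^{n-1}$ be a compact region with piecewise smooth boundary. Suppose that $\Omega\subset\mathbb T^n$ is diffeomorphic to $\mathcal K\times S^1$, with $X$ as the first projection, and that its fibers are contractible in $\mathbb T^n$. Let $\ell(p)$ be the total variation of $\varphi$ on the fiber over $p$, and assume that $\ell(p_0)<\inf_{\partial\mathcal K}\ell$ for some $p_0\in\mathcal K$.*

*If first $J_p$ and then $m_p$ are taken large enough, the metric*

$$ds_0^2+J_p\,d\varphi^2+m_p\|dX\|^2$$

*has a closed geodesic in $\Omega$ that is contractible in $\mathbb T^n$ and on which $X$ varies by $O(m_p^{-1/2})$. The same holds for all sufficiently close metrics.*

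*Proof.* Call a rectifiable loop in $\Omega$ *admissible* if it is contractible in $\mathbb T^n$ and has degree one in the factor $S^1$. The fiber over $p_0$ is admissible. Its length is at most $L=L_0+\sqrt{J_p}\,\ell(p_0)$, where $L_0$ is its length in $ds_0^2$. Fix $J_p$ so that

$$\sqrt{J_p}\,\inf_{\partial\mathcal K}\ell>L+1.$$

For large $m_p$, every admissible loop that meets $\partial\Omega$ is longer than $L+1$. Suppose not. By the Arzelà–Ascoli theorem, a sequence of counterexamples with $m_p\to\infty$ has a uniformly convergent subsequence. The variation of $X$ tends to zero, so the limit is a loop of degree one in a single boundary fiber. On this loop, $\varphi$ has total variation at least $\inf_{\partial\mathcal K}\ell$. Lower semicontinuity of total variation contradicts the choice of $J_p$.

A shortest admissible loop exists, again by the Arzelà–Ascoli theorem. It avoids $\partial\Omega$, so it is a closed geodesic. On it, $X$ varies by at most $L/\sqrt{m_p}$. The gap between $L$ and $L+1$ preserves the argument under small changes of the metric. ∎

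Such a geodesic lifts to a periodic free motion in $\mathbb R^n$.

**Theorem 4.** *(a) Let a planar three-link arm have lengths satisfying $0<l_1-l_2<l_3<l_2$. With a suitable rigid payload centered at its tip, $r_*<\infty$.*

*(b) For every $N>0$, there is a spatial serial arm with four revolute joints and $r_*<N$.*

*Both properties persist under small changes of the parameters of the arm.*

*Proof.* (a) Put $b=l_1-l_2$ and $r_0=(l_3^2-b^2)^{1/2}$. Choose $l_3-b<r_1<r_0<r_2<l_3$. Write $X=re^{\mathrm i\psi}$, and let $\mathcal K=\{r_1\le r\le r_2\}$.

Take $\varphi=q_1+q_2+q_3$. The metric of Lemma 7 is then that of the arm carrying a payload of mass $m_p$ and moment of inertia $J_p$.

With $\vartheta=\varphi-\psi$, the position $U$ of the third joint satisfies

$$|U|^2=r^2+l_3^2-2rl_3\cos\vartheta.$$

The first two links can reach $U$ exactly when $b\le|U|\le l_1+l_2$. The upper bound is never attained, since $r+l_3<l_1+l_2$. The lower bound means that

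$$\vartheta_0(r)\le\vartheta\le2\pi-\vartheta_0(r),\qquad \cos\vartheta_0(r)=\frac{r^2+r_0^2}{2rl_3}\in(0,1).$$

Each interior value of $\vartheta$ has two elbow configurations, and they merge at the endpoints. So each fiber is a circle. The three links are never collinear, so $X$ is a submersion. By rotational symmetry, $\Omega=X^{-1}(\mathcal K)$ is a product $\mathcal K\times S^1$.

Along a fiber, $\varphi$ and the nonzero point $U$ retrace their paths, and $q_2$ avoids $0$ modulo $2\pi$. In $U=e^{\mathrm iq_1}(l_1+l_2e^{\mathrm iq_2})$, the second factor has positive real part. Hence no joint angle winds, and the fiber is contractible.

Finally, $\ell=4(\pi-\vartheta_0(r))$ has a strict minimum at $r=r_0$. Lemma 7 applies.

(b) Let $R_y,R_z$ denote rotations about the coordinate axes. For small $\delta>0$, put $h=4/(3+\delta)$, and consider an arm with tip position $X=R_z(q_1)R_y(q_2)P$, where

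$$P=R_z(q_3)\Big(1+\cos q_4,\ \tfrac{\sin q_4}{\sqrt2},\ \tfrac{\sin q_4}{\sqrt2}\Big)^T-(h,0,0)^T.$$

The vector depending on $q_4$ traces a unit circle, so all four joints are revolute. Take $\varphi=q_1$. Then $J_p$ is additional inertia of the first link, and $m_p$ is a tip mass.

Let $x$ be the second component of $P$, and let $\psi,\phi$ be the azimuth and elevation of $X$. Near $q_2=q_3=q_4=0$, the variables $(\psi,\phi,x,q_4)$ are coordinates, and

$$q_1=\psi-\arcsin(x/\varrho),\qquad \varrho=\|X\|\cos\phi.$$

With $s=1-\cos q_4$, a direct calculation gives

$$\|X\|^2=4-2s+h^2-2h\sqrt{4-3s+s^2/2-x^2}.$$

In this neighborhood, the level set $\|X\|^2=(2-h)^2+2\nu$ is therefore

$$x^2=A_0+A_1s-A_2s^2, \tag{26}$$

where

$$A_0=(3+\delta)\nu-\frac{\nu^2}{h^2},\qquad A_1=\delta-\frac{2\nu}{h^2},\qquad A_2=\frac1{h^2}-\frac12>\frac1{16}.$$

For $0<\nu\le\delta^{3/2}$, both $A_0$ and $A_1$ are positive. So (26) is a regular closed curve in the $(x,q_4)$-plane, and it shrinks to the origin as $\delta\to0$.

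On each half of this curve, $|x|$ has a local minimum $x_-=\sqrt{A_0}$ between two maxima $x_+=(A_0+A_1^2/(4A_2))^{1/2}$. Hence

$$\ell(\nu,\phi)=\oint\frac{|dx|}{\sqrt{\varrho^2-x^2}}=8\arcsin\frac{x_+}{\varrho}-4\arcsin\frac{x_-}{\varrho}.$$

This is strictly increasing in $|\phi|$ and extends continuously to $\nu=0$.

For fixed $\delta$, the value $x_+$ is smooth at $\nu=0$, while $x_-$ grows like $\sqrt\nu$. Thus $\ell(\nu,0)<\ell(0,0)$ for small $\nu>0$. On the other hand, $\ell(0,0)=O(\delta)$, whereas $\ell(\delta^{3/2},0)$ is of order $\delta^{3/4}$. For small $\delta$, the minimum of $\ell(\cdot,0)$ on $[0,\delta^{3/2}]$ is therefore strictly below both endpoint values.

Lemma 7 now applies to $\mathcal K=\{\nu_1\le\nu\le\delta^{3/2},\ |\phi|\le\delta\}$ for small $\nu_1>0$. On the corresponding $\Omega$, the angles $q_1-\psi,q_2,q_3,q_4$ tend uniformly to zero with $\delta$. On the closed geodesic, the variation of $\psi$ tends to zero as $m_p\to\infty$. Its lift thus has arbitrarily small diameter.

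In both parts, persistence follows from the last statement of Lemma 7. ∎

**Remark 5.** The lengths $0.4$ and $0.3$ simulated in [3], followed by a third link of length $0.2$, satisfy (a). By Theorem 3, the loaded arm is not triangular. By Theorem 1, every globally convergent observer for it fails to tolerate some finite amplitude. Part (b) shows that no fixed sensor accuracy suffices for all four-joint arms.

## VI. Conclusion

For rigid revolute robots with known dynamics, a global velocity observer can tolerate a position error amplitude exactly when that amplitude is below the trapping radius. The observer that reaches this limit also gives distributed global exponential tracking, robust to bounded disturbances and small measurement errors. A triangular form makes the radius infinite, while it can be finite with three joints and arbitrarily small with four. The exact closed-loop margin and the effect of model uncertainty remain open.

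## References

[1] G. Besançon, "Global output feedback tracking control for a class of Lagrangian systems," *Automatica*, vol. 36, 2000.

[2] A. Venkatraman, R. Ortega, I. Sarras, and A. van der Schaft, "Speed observation and position feedback stabilization of partially linearizable mechanical systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] Q. Yang, H. Fang, J. Chen, Z.-P. Jiang, and M. Cao, "Distributed global output-feedback control for a class of Euler–Lagrange systems," *IEEE Trans. Autom. Control*, vol. 62, 2017; with errata, arXiv:1907.00220.

[4] A. Astolfi, R. Ortega, and A. Venkatraman, "A globally exponentially convergent immersion and invariance speed observer for mechanical systems with non-holonomic constraints," *Automatica*, vol. 46, 2010; conference version, 2009.

[5] Ø. N. Stamnes, O. M. Aamo, and G.-O. Kaasa, "A constructive speed observer design for general Euler–Lagrange systems," *Automatica*, vol. 47, 2011.

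[6] J. G. Romero, R. Ortega, and I. Sarras, "A globally exponentially stable tracking controller for mechanical systems using position feedback," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[7] N. Aghannan and P. Rouchon, "An intrinsic observer for a class of Lagrangian systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[8] S. Bonnabel, "A simple intrinsic reduced-observer for geodesic flow," arXiv:0811.3709.

[9] A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, C. P. Bechlioulis, and K. P. Valavanis, "On prescribed performance differentiation and output-feedback tracking control of uncertain Euler-Lagrange systems," arXiv:2611.35947.

[10] C. K. Paul and P. Jagtap, "Velocity-free funnel control of Euler-Lagrange systems: An artificial-delay approach," arXiv:2611.16707.

[11] O. S. Patil, "Output feedback RISE controllers with exponential tracking," arXiv:2612.14362.

[12] H. Shim and D. Liberzon, "Nonlinear observers robust to measurement disturbances in an ISS sense," *IEEE Trans. Autom. Control*, vol. 61, 2016.

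[13] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Syst. Control Lett.*, vol. 29, 1997.

[14] F. Celani, "A Luenberger-style observer for robot manipulators with position measurements," arXiv:math/0507072.

[15] E. Bullinger and F. Allgöwer, "An adaptive high-gain observer for nonlinear systems," *Proc. IEEE Conf. Decision and Control*, 1997.

[16] R. G. Sanfelice and L. Praly, "On the performance of high-gain observers with gain adaptation under measurement noise," *Automatica*, vol. 47, 2011.

[17] C. Bardos, G. Lebeau, and J. Rauch, "Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary," *SIAM J. Control Optim.*, vol. 30, 1992.

[18] Y. Cao, W. Ren, and Z. Meng, "Decentralized finite-time sliding mode estimators and their applications in decentralized finite-time formation tracking," *Syst. Control Lett.*, vol. 59, 2010.
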